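# Rates of Convergence of the Diaconis-Holmes-Neal Sampler with Many Valleys in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Diaconis-Holmes-Neal sampler on a grid of side $n$ and fixed dimension, with a random coordinate updated at each step. Suppose the stationary probability is within a constant factor of uniform, and every row crosses order $k$ evenly spread valleys of fixed relative depth. We prove that order $n+k^2$ steps are necessary for every value of the flip parameter. In two dimensions we find the order of the mixing time for a family of periodic probabilities with convex diagonal valleys, for flip parameters between $1/n$ and $k/n$. Every order from $n+k^2$ to $nk$ occurs. With $\sqrt n$ such valleys whose cross section is a $q$th power, the best mixing time has order $n^{3/2}$ if $1\le q<2$, order $n^{3/2}/\log n$ if $q=2$, and order $n^{1+3/(2q+2)}$ if $q>2$.

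## 1 Introduction

The sampler of Diaconis, Holmes, and Neal [4] adds a direction of travel to the nearest neighbor Metropolis algorithm. It gains speed by keeping that direction for a long time, and a valley in the stationary probability takes some of the gain away by turning the sampler around. Hildebrand [6] found the resulting rates on $\{1,\ldots,n\}$ for V-shaped and W-shaped probabilities.

At the end of [6], Hildebrand asks what happens when the number of valleys grows with $n$. For $\sqrt n$ evenly spaced valleys, with peaks about twice as high as the valley floors, he conjectures that order $n^{3/2}$ steps suffice. He also asks about more than one dimension. This paper takes up the two questions together. We shall see that in two dimensions $3/2$ is only one of a continuum of exponents. We shall also see that $\sqrt n$ is the largest order of evenly spread valleys that still permits convergence in order $n$ steps.

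We use the grid version of the "fiber algorithm" of [4]. Let $\pi$ be a positive probability on $X=\{1,\ldots,n\}^d$, let $\tilde X=X\times\{-1,+1\}^d$, and fix $\theta\in(0,1)$. One step from $(x,v)$ has two substeps.

1. Choose $i$ uniformly from $\{1,\ldots,d\}$. Put $\alpha_i(x,v)=\min(1,\pi(x+v_ie_i)/\pi(x))$, where $\pi=0$ outside $X$. With probability $\alpha_i(x,v)$, replace $x$ by $x+v_ie_i$. Otherwise negate $v_i$; we call this a *rejection*.
2. With probability $\theta$, negate $v_i$; we call this a *flip*.

The probability $\tilde\pi(x,v)=2^{-d}\pi(x)$ is stationary. For $d=1$ this is the chain in [6]. If $\theta=1/2$ and the initial direction is uniform and independent of the position, then the position follows the Metropolis algorithm.

Several related rates are known. Hildebrand and Lange [7] study unimodal probabilities for $d=1$. Eberle and Lörler [5] find sharp relaxation times for lifted walks with a uniform stationary probability on tori and other abelian groups. For the zigzag process, the continuous analogue of our chain, Lu and Wang [10] give $L^2$ rates in terms of a Poincaré constant and smoothness bounds, and Lu and Luo [9] give lower bounds for Gaussian targets. The general lower bound for lifted chains is the conductance bound of Chen, Lovász, and Pak [3]. For the probabilities below it gives only order $n$, however many valleys there are.

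Let $P$ be the transition matrix and let $\|\mu-\nu\|=\max_B|\mu(B)-\nu(B)|$ denote variation distance. The mixing time is
$$T(\theta)=\min\{t:\ \|P^t(z,\cdot)-\tilde\pi\|\le 1/4\text{ for all }z\in\tilde X\}.$$
A *row* is a line of $X$ parallel to the first axis. The first theorem needs no periodicity.

**Theorem 1** *Let $d\ge1$, $A\ge1$, and $2\le\ell\le n$. Suppose $\max\pi\le A\min\pi$. Suppose also that any $\ell$ consecutive sites of a row include two sites whose probabilities have ratio at least $1+1/A$. Then there is a constant $c>0$, depending only on $d$ and $A$, such that for every $\theta\in(0,1)$,*
$$T(\theta)\ge c\left(n+\frac{n^2}{\ell^2}+\theta n^2\right).$$

The proof, with $\theta=1/2$, also shows that the Metropolis algorithm needs order $n^2$ steps for these probabilities.

In the remaining theorems, $d=2$ and $n=k\ell$ for positive integers $k$ and $\ell$. Give the site $(j_1,j_2)$ of the tile $\{1,\ldots,\ell\}^2$ the weight $h(|j_1-j_2|)$, and fill $X$ by repeatedly reflecting this tile in its sides. Explicitly, if $\delta(a)$ is the distance from $a$ to $2\ell\mathbf Z$, then
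$$\pi(j_1,j_2)\ \propto\ h\big(\,|\delta(j_1-\tfrac12)-\delta(j_2-\tfrac12)|\,\big).\tag{1}$$
The valleys form a diagonal net with one peak in each mesh. Put $\lambda(0)=0$ and $\lambda(r)=h(r)-h(r-1)$ for $r\ge1$. We shall consider cross sections $h$ on $\{0,\ldots,\ell-1\}$ satisfying the following conditions:

1. $1\le h\le2$.
2. $0\le\lambda(1)\le\lambda(2)\le\cdots\le\lambda(\ell-1)\le A/\ell$.
3. $\lambda(r)\ge1/(A\ell)$ for $r\ge\ell/10$.

For large $\ell$ and $k\ge2$, such a probability satisfies the hypotheses of Theorem 1 with $2\ell$ and $6A$ in place of $\ell$ and $A$. Define
$$\rho=\min\{r\ge1:\ r^2\lambda(r)\ge1\},\qquad D(\theta)=\frac1\ell\sum_{r=0}^{\ell-1}\frac1{\theta+\rho^{-2}+\lambda(r)}.$$
Conditions 2 and 3 give $2\le\rho\le\lceil\ell/10\rceil$ for large $\ell$.

**Theorem 2** *For each $A\ge1$ there are positive constants $c$, $C$, and $\ell_0$ with the following property. Suppose $\ell\ge\ell_0$ and $\pi$ is given by (1), with $h$ satisfying conditions 1 through 3. Then*
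$$T(\theta)\ge \frac{cn^2}{D(\theta)}\quad\text{for }0<\theta<1,\qquad T(\theta)\le\frac{Cn^2}{D(\theta)}\quad\text{for }\frac1n\le\theta\le\frac1\ell.$$

The next theorem treats a two-dimensional counterpart of Hildebrand's example. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Theorem 3** *Fix $q\ge1$. Let $n=\ell^2$, and let $\pi$ be given by (1) with $h(r)=1+(r/\ell)^q$. Then for large $\ell$, with constants depending only on $q$,*
$$T(1/n)\ \asymp\ \inf_{0<\theta<1}T(\theta)\ \asymp\ \begin{cases}n^{3/2}&\text{if }1\le q<2,\\ n^{3/2}/\log n&\text{if }q=2,\\ n^{1+3/(2q+2)}&\text{if }q>2.\end{cases}$$

Thus no choice of $\theta$ improves on order $n^{3/2}$ for these V-shaped valleys, while parabolic valleys already save a logarithm. Valleys with flat floors show that Theorem 1 is sharp in two dimensions.

**Theorem 4** *There are absolute positive constants $c$, $C$, and $\ell_0$ with the following property. Suppose $\ell\ge\ell_0$, $k\ge2$, and $n+k^2\le t\le nk$. Then for some integer $w\in[1,\ell/20]$, the probability (1) with $h(r)=1+\max(r-w,0)/\ell$ satisfies*
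$$ct\le T(1/n)\le Ct.$$
*For $t=n+k^2$ one may take $w=\lfloor\ell/20\rfloor$.*

The improvement over $nk$ comes from rare long runs along valley floors. These resemble the free flights along corridors that govern the Lorentz gas with infinite horizon; see Bleher [1]. Here, however, the random choice of coordinate makes the sampler wander sideways during a run. Within about $\rho^2$ steps it reaches slopes that turn it. This explains the term $\rho^{-2}$ in $D(\theta)$ and the term $n^2/\ell^2$ in Theorem 1.

In the proofs, $c$ and $C$ are positive constants that depend only on $d$ and $A$ and may change from line to line. The state after $t$ steps is $Z_t$.

## 2 Lemmas Used in Both Lower Bounds

Fix a row and write $\pi(j)$ for the probability of its $j$th site. Put $b(j)=|\pi(j+1)-\pi(j)|/\max_X\pi$. For a function $g$ on the row, define
$$\mathcal R(g)=\sum_{j=1}^{n-1}\Big[(g(j+1)-g(j))^2+(\theta+b(j))\big(g(j)^2+g(j+1)^2\big)\Big].$$

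**Lemma 1** *Suppose $\max\pi\le A\min\pi$. Suppose $B\ge1$ satisfies $(\sum_j|g(j)|)^2\le Bn\,\mathcal R(g)$ for every row and every $g$. Then $T(\theta)\ge c(n+n^2/B)$.*

**Proof:** Run the chain in stationarity and take inner products in $L^2(\tilde\pi)$. For a function $G$ on $\tilde X$, let
$$\mathcal E(G)=\langle G,(I-P)G\rangle=\tfrac12E(G(Z_1)-G(Z_0))^2.$$
The expected change of $x_1$ in one step from $(x,v)$ is $f(x,v)=v_1\alpha_1(x,v)/d$. We first show that
$$\langle f,G\rangle^2\le CB\,\mathcal E(G)\quad\text{for all }G.\tag{2}$$

Fix a row and $v_2,\ldots,v_d$. Write $G_\pm(j)$ for the value of $G$ when $x_1=j$ and $v_1=\pm1$. Put
$$g(j)=G_+(j)-G_-(j),\qquad \gamma_j=G_+(j)-G_-(j+1),$$
$$\Delta_j=|G_+(j+1)-G_+(j)|+|G_-(j+1)-G_-(j)|.$$
Any two of $g(j)$, $g(j+1)$, and $\gamma_j$ differ by at most $\Delta_j$. Let $\sum'$ denote summation over rows and $v_2,\ldots,v_d$. Then
$$\langle f,G\rangle=\frac1{d2^d}{\sum}'\sum_{j<n}\min(\pi(j),\pi(j+1))\,\gamma_j.\tag{3}$$

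All values of $\tilde\pi$ have order $n^{-d}$. The transition $(j,+)\to(j+1,-)$ has probability at least $c\theta$, so
$$\theta n^{-d}{\sum}'\sum_j\gamma_j^2\le C\mathcal E(G).$$
If $\theta>1/2$, this and the Cauchy-Schwarz inequality give (2).

Suppose $\theta\le1/2$. The transitions $(j,+)\to(j+1,+)$ and $(j+1,-)\to(j,-)$ have probability at least $c$. One of $(j,+)\to(j,-)$ and $(j+1,-)\to(j+1,+)$ has probability at least $cb(j)$. Therefore
$$n^{-d}{\sum}'\Big(\mathcal R(g)+\sum_j\Delta_j^2\Big)\le C\mathcal E(G).$$
Substitute $|\gamma_j|\le|g(j)|+\Delta_j$ in (3). The hypothesis on $B$ and the Cauchy-Schwarz inequality now give (2).

Next we use the standard decomposition into forward and backward martingales; see [8]. Let $P^*$ be the adjoint of $P$. By (2), $f$ is orthogonal to the kernel of the self-adjoint operator $I-(P+P^*)/2$, so $f$ is the image of some $G$ under this operator. For this $G$ we have $\mathcal E(G)=\langle f,G\rangle$, and hence $\mathcal E(G)\le CB$. Observe that
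$$\begin{aligned}2\sum_{m=0}^{t-1}f(Z_m)={}&\sum_{m=0}^{t-1}\big[G(Z_{m+1})-PG(Z_m)\big]+\sum_{m=1}^{t}\big[G(Z_{m-1})-P^*G(Z_m)\big]\\&+(I-P^*)G(Z_0)-(I-P^*)G(Z_t).\end{aligned}$$
Each sum on the right has orthogonal terms and second moment at most $2t\mathcal E(G)$. Each of the last two terms has second moment at most $2\mathcal E(G)$. The displacement $W_t$ of the first coordinate differs from $\sum_{m<t}f(Z_m)$ by a martingale with second moment at most $t$. Thus $EW_t^2\le CBt$ for $t\ge1$.

We may assume $n\ge4A$, since $T(\theta)\ge1$. For every $j$, the set where $|x_1-j|\ge n/(8A)$ then has stationary probability at least $1/2$. So if $t=T(\theta)$ is finite, $|W_t|\ge n/(8A)$ with probability at least $1/4$. This forces both $t\ge cn$ and $Bt\ge cn^2$. ◇

**Lemma 2** *Let $J$ be an interval of $L$ sites in a row. Let $\mathcal R_J$ be the part of $\mathcal R$ coming from edges inside $J$, and let $b_J>0$ be the sum of $b(j)$ over these edges. Then*
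$$\sum_{j\in J}g(j)^2\le2(L^2+L/b_J)\,\mathcal R_J(g).$$

**Proof:** We have $\min_Jg^2\le\mathcal R_J(g)/b_J$. By the Cauchy-Schwarz inequality, two values of $g$ on $J$ differ by at most $(L\mathcal R_J(g))^{1/2}$. ◇

## 3 Proof of Theorem 1

Divide a row into intervals $J$ with between $\ell$ and $2\ell$ sites. Each has $b_J\ge1/A^2$, so Lemma 2 gives $\sum g(j)^2\le C\ell^2\mathcal R(g)$. Also $\theta\sum g(j)^2\le\mathcal R(g)$. Hence
$$\Big(\sum_j|g(j)|\Big)^2\le n\sum_jg(j)^2\le\frac{Cn}{\theta+\ell^{-2}}\,\mathcal R(g),$$
and the theorem follows from Lemma 1. ◇

## 4 Proof of Theorem 2

Throughout this section, $\ell$ is large in terms of $A$, and $D=D(\theta)$.

### 4.1 Lower Bound

Consider the part of a row that lies in one tile. Its weights are $h(r_j)$, where $r_j=|j-j_0|$ and $j_0$ is a site of that part. An edge joining distances $r-1$ and $r$ from $j_0$ has $b\ge\lambda(r)/2$.

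Let $J$ consist of the sites of this part with $r_j\le2\rho$. Then $J$ has at most $5\rho$ sites, and it extends the full distance $2\rho$ on at least one side of $j_0$. So $b_J\ge\rho\lambda(\rho)/2\ge1/(2\rho)$, and Lemma 2 gives $\rho^{-2}\sum_Jg^2\le C\mathcal R_J(g)$. Outside $J$ we have $\rho^{-2}\le\lambda(r_j)$. Summing over the tiles, we get
$$\sum_j\big(\theta+\rho^{-2}+\lambda(r_j)\big)g(j)^2\le C\mathcal R(g).$$

Each value of $r_j$ occurs at most $2k$ times in the row. The Cauchy-Schwarz inequality therefore gives $(\sum|g(j)|)^2\le CnD\,\mathcal R(g)$. Since $D\ge1/3$, Lemma 1 proves the lower bound.

### 4.2 Overview and Conventions for the Upper Bound

From now on $1/n\le\theta\le1/\ell$. We shall show that the chain frequently starts afresh near a peak, so that the peaks at which it does so form a random walk. Runs along the valleys give the long steps of this walk. Their spread is controlled by a killed random walk in one dimension, and that is where $D$ enters.

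*Unfolding.* Place the site $(j_1,j_2)$ at $x=(j_1-\frac12,j_2-\frac12)$. Run the algorithm on all of $(\mathbf Z+\frac12)^2$ with weights $h(r(x))$, where $r(x)=|\delta(x_1)-\delta(x_2)|$. The transition rule is preserved by reflection in a line $x_i\in n\mathbf Z$, with $v_i$ negated as well. Folding the plane by these reflections gives the sampler on $\tilde X$, because a move across such a line is always accepted and folds to a rejection. In the rest of this section, $P$ and $Z_t$ refer to the chain on the plane.

*Headings.* Put $s=x_1+x_2$ and $u=x_1-x_2$. Then
$$r(x)=\min(\delta(s),\delta(u)).$$
Call the direction of increasing $s$ east and that of increasing $u$ north. The vectors $v=(1,1),(1,-1),(-1,-1),(-1,1)$ head east, north, west, and south. A proposed move goes one unit forward and one unit to a uniformly chosen side. Negating the chosen $v_i$ turns the heading by a right angle, away from that side.

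*Plain steps.* A proposal that lowers $r$ is rejected with probability $\lambda(r)/h(r)$, and all other proposals are accepted. Call a step *plain* if it has neither a rejection nor a flip. Whichever coordinate is chosen, a step from $x$ is plain with probability at least
$$1-\theta-\lambda(r(x))\ge1-(A+1)/\ell.\tag{4}$$
A *straight run* is a sequence of plain steps whose total sideways displacement is at most $\ell/100$ in absolute value. By (4) and Chebyshev's inequality, from any state and for any $m\le2\ell$, the next $m$ steps form a straight run with probability at least $c$.

*Peaks.* The peak with label $p\in\mathbf Z^2$ is the point $(s,u)=(\ell,\ell)+2\ell p$. Let $y$ be the position relative to a peak, in the original coordinates. Then $r=\ell-|y_1|-|y_2|$ whenever this is nonnegative. The *core* $K_p$ consists of the states with $|y_1|+|y_2|\le\ell/10$. Equivalently, both $s$ and $u$ are within $\ell/10$ of their values at the peak.

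*Parity.* The parity of $(x,v)$ is $v_1x_1+v_2x_2$ modulo 2. A step without a flip changes the parity, and a step with a flip preserves it. For $\epsilon\in\{0,1\}$, let $K_p^\epsilon$ be the half of $K_p$ with parity $\epsilon$. It has order $\ell^2$ states. Let $\nu_p^\epsilon$ be uniform on it. Translations between peaks and quarter turns about a peak preserve both the transition rule and the parity.

### 4.3 Lemmas Used to Prove the Upper Bound

**Lemma 3** *Let $z,z'\in K_p$ and $1.5\ell\le t\le6\ell$. If the parities of $z$ and $z'$ differ by $t$ modulo 2, then $P^t(z,z')\ge c/\ell^2$. Otherwise $P^t(z,z')\ge c\theta/\ell$.*

**Lemma 4** *From any starting state, $Z_{6\ell}$ lies in some core with probability at least $c\theta\ell$.*

Divide time into *rounds* of $2\ell$ steps. By Lemma 3 there is a constant $\beta>0$ with $P^{2\ell}(z,z')\ge2\beta\nu_p^\epsilon(z')$ for all $z,z'\in K_p^\epsilon$. We use the splitting construction of Nummelin [11]. Given the trajectory, consider each round whose endpoints $z,z'$ lie in the same $K_p^\epsilon$. Independently declare it an *$\epsilon$-renewal at $p$* with probability
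$$\beta\nu_p^\epsilon(z')/P^{2\ell}(z,z')\le1/2.\tag{5}$$
Whatever happened earlier, a round that starts in $K_p^\epsilon$ is then a renewal with probability $\beta$. Given that it is, it ends with law $\nu_p^\epsilon$.

An *$\epsilon$-cycle* runs from the end of one $\epsilon$-renewal to the end of the next. Let $\tau$ be its number of rounds and let $\xi\in\mathbf Z^2$ be its change of peak label. For fixed $\epsilon$, the pairs $(\tau,\xi)$ of successive cycles are i.i.d., and $\Pr(\tau=1)=\beta$.

**Lemma 5** *For each $\epsilon$ we have $E\tau\le C$. There is an integer $N_0\le C/(\theta\ell)$ such that, from any starting state, round $N_0$ is a 0-renewal with probability at least $c$.*

On the integers $|u|\le\ell/2$, define $\kappa(u)=\theta+\lambda(|u|)$. Let $Q$ be the matrix on this set with $Q(u,u')=(1-\kappa(u))/2$ for $|u-u'|=1$ and all other entries zero. It describes simple random walk that is killed with probability $\kappa(u)$ at each visit to $u$ and is stopped on leaving the set. It is self-adjoint for the inner product with weights $1/(1-\kappa(u))\in[1,2]$. Using this inner product, put
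$$F(t)=\langle\kappa,Q^t\kappa\rangle.$$
By the spectral theorem, $F$ is nonincreasing on the even integers. The letter $M$ will range over the powers of two in $[1,k]$.

**Lemma 6** *Let $e$ be one of the four unit vectors of $\mathbf Z^2$, let $M\le j<2M$, and let $m\in\{j,j+1\}$. For a 0-cycle,*
$$\Pr(\tau=j+4,\ \xi=me)\ge c\ell F(8M\ell).$$

**Lemma 7** $\ \sum_M(M\ell)^3F(8M\ell)\ge c\ell D$.

Lemmas 6 and 7 will yield the following.

**Lemma 8** *There is an integer $N\le1+Ck^2\ell/D$ with this property. Let $S$ and $\Xi$ be the sums of $\tau$ and $\xi$ over $N$ successive 0-cycles. If $p\in\mathbf Z^2$ and $|p_1|,|p_2|\le k$, then the laws of $(S,\Xi)$ and $(S,\Xi+p)$ are within variation distance $1/4$.*

To deduce the upper bound, run two independent copies of the chain from arbitrary states. By Lemma 5, with probability at least $c$, round $N_0$ is a 0-renewal for both. Condition on this event and on the two peak labels. Changing either coordinate of a label by $2k$ does not affect the folded chain, so we may assume that the labels differ by at most $k$ in each coordinate.

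By Lemma 8 we can couple the next $N$ cycles of the two copies so that, with probability at least $3/4$, they finish at the same time and the same peak. The copies can then be made to agree from that time on. Put $N_1=\lceil4NE\tau\rceil$. Markov's inequality gives $\Pr(S>N_1)\le1/4$.

Thus any two laws of the folded chain at time $t_0=2\ell(N_0+N_1)$ are within distance $1-c$. The largest such distance is submultiplicative in time, so
$$T(\theta)\le Ct_0\le C\left(1/\theta+\ell+n^2/D\right).$$
Since $D\le1/\theta\le n$, we have $n^2/D\ge n\ge\max(1/\theta,\ell)$. This proves the upper bound, given the lemmas.

### 4.4 Proof of Lemma 3

Write $z=(y,v)$ and $z'=(y',v')$ relative to the peak. Condition on the sequence of chosen coordinates, and let $m_i$ be the number of times coordinate $i$ is chosen. With probability at least $1/4$, both $m_i$ are at least $0.7\ell$ and
$$m_i\equiv v_i'y_i'-v_iy_i\pmod2\tag{6}$$
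holds for $i=2$. In the first case of the lemma, (6) then holds for $i=1$ too.

We prescribe an itinerary for each coordinate. Choose $J$ with $(-1)^Jv_i=v_i'$ and integers $a_1,\ldots,a_J\in[0.11\ell,0.4\ell]$. The coordinate moves in its initial direction to distance $a_1-\frac12$ from the peak and has a rejection there. It then moves to distance $a_2-\frac12$ on the other side and has a rejection, and so on. After $J$ rejections it moves to $y_i'$. All other steps are plain, and there are no flips. The number of steps is
$$2(a_1+\cdots+a_J)+v_i'y_i'-v_iy_i.$$

So the sum of the $a$'s must be $Y=(m_i-v_i'y_i'+v_iy_i)/2$, which is an integer in $[0.25\ell,3.1\ell]$. The intervals $[0.12J\ell,0.39J\ell]$ with $J\le9$ of either fixed parity cover this range. Choose $J$ accordingly. Any $a_1,\ldots,a_{J-1}$ within $\ell/1000$ of $Y/J$ determine an admissible $a_J$. Hence there are at least $c\ell^{J-1}$ itineraries.

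When both coordinates follow such itineraries, $r\ge0.2\ell$ throughout, and each prescribed rejection concerns a proposal that lowers $r$. By condition 3, each of these steps has probability at least $c/\ell$. By (4), the plain steps together contribute a factor of at least $c$. If the two coordinates use $J_1$ and $J_2$ rejections, the total probability is at least
$$c\,\ell^{J_1-1}\ell^{J_2-1}\ell^{-J_1-J_2}=c/\ell^2.$$

In the second case, replace the first rejection of coordinate 1 by a flip on the step that arrives at that site. This shortens the itinerary by one step, so the same count applies with $m_1+1$ in place of $m_1$. One factor $c/\ell$ is replaced by $c\theta$. ◇

### 4.5 Proofs of Lemmas 4 and 5

**Proof of Lemma 4:** By symmetry, assume the chain heads east. At least $\ell/100$ values $m\in\{1,\ldots,2\ell\}$ put $s+m$ within $\ell/100$ of $\ell+2\ell\mathbf Z$. For each of them, with probability at least $c\theta$, the first $m-1$ steps are plain and step $m$ is accepted and has a flip. These events are disjoint.

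The chain now heads north or south. A straight run of fewer than $2\ell$ steps brings $u$ into $\ell+2\ell\mathbf Z$ and so brings the chain into a core. Between $2\ell$ and $6\ell$ steps remain. Sum Lemma 3 over the states of that core with the appropriate parity. ◇

**Proof of Lemma 5:** Identify states that differ by a translation between peaks. The chain observed once per round becomes a finite chain, and it has a positive stationary probability proportional to $h(r(x))$. By Lemmas 3 and 4, every state leads to every core state, so this chain is irreducible. Each half of the core has stationary probability at least $c$. The long-run frequency of $\epsilon$-renewals, which equals $1/E\tau$, is therefore at least $c\beta$.

Put $L=\lceil1/(\theta\ell)\rceil$. By Lemma 4, any four consecutive rounds contain a renewal with conditional probability at least $c\theta\ell$. So a renewal occurs in the first $4L$ rounds with probability at least $c$.

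Suppose the first renewal is a 1-renewal. By Lemma 3, each subsequent 1-cycle independently has probability at least $c\theta\ell$ of containing a 0-renewal: its first round can end in $K_p^0$ and its second round can be a renewal. Thus one of the next $L$ cycles contains a 0-renewal with probability at least a constant $c_1>0$. By Markov's inequality, for a large constant $C$ these cycles last more than $CL$ rounds with probability at most $c_1/2$. Hence there is an $N_0\le CL$ such that a 0-renewal occurs by round $N_0$ with probability at least $c$.

It remains to show that a 0-renewal is followed by another exactly $m$ rounds later with probability at least $c$, for every $m\ge1$. Bounds of this kind go back to Bloomfield [2]. Attach independent copies $\tau^{(i)}$ of $\tau$ to the integers $i\ge0$, and generate the renewal process from 0 by jumping from $i$ to $i+\tau^{(i)}$. It visits $m$ if $i+\tau^{(i)}\le m$ for all $i<m$. Since $\Pr(\tau>j)\le1-\beta$ for $j\ge1$, this event has probability
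$$\prod_{j=1}^m\big(1-\Pr(\tau>j)\big)\ge\exp(-E\tau/\beta)\ge c.\qquad◇$$

### 4.6 Proof of Lemma 6

By symmetry, take $e$ pointing east and start from $\nu^0_{(0,0)}$, near $(s,u)=(\ell,\ell)$. Let $t$ be even with $2\ell m\le t\le2\ell m+\ell/100$.

Since $Q^t$ is positive semidefinite, one of the two functions $\omega(u)=\lambda(|u|)$ and $\omega(u)=\theta$ satisfies $\langle\omega,Q^t\omega\rangle\ge F(t)/4$. For $a,a'\ge0$, reflecting a path after its first visit to 0 shows that $Q^t(a,-a')\le Q^t(a,a')$. Therefore
$$\sum_{0\le a,a'\le\ell/2}\omega(a)Q^t(a,a')\omega(a')\ge F(t)/32.\tag{7}$$
In the first case, a *turn* will mean a rejection without a flip. In the second case, it will mean an accepted move with a flip. For given $a$ and $a'$, consider trajectories with the following stages.

1. The initial state heads south and has $|s-\ell|\le\ell/100$. This has probability at least $c$.
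2. A straight run south and a turn leave the chain at $u=a$, heading east. At the turn, $\delta(s)>0.9\ell$ and so $r=|u|$. This stage has probability at least $c\omega(a)$.
3. The chain makes $t$ plain steps, keeps $|u|\le\ell/2$, and ends at $u=a'$. Here $r\le|u|$, so $\lambda(r)\le\lambda(|u|)$. By (4), the probability is at least $Q^t(a,a')$.
4. The chain turns north and makes a straight run to $u=\ell$. Again $\delta(s)>0.9\ell$ at the turn, and the probability is at least $c\omega(a')$.
5. At time $2\ell(j+3)$ the chain is in $K^0_{me}$.

After stage 4, $s$ is within $0.04\ell+2$ of $\ell+2\ell m$, so the chain is in $K_{me}$. The elapsed time is between $2\ell m$ and $2\ell m+2.2\ell$, which leaves between $1.8\ell$ and $6\ell$ steps for stage 5. There have been either no flips or two flips, so the parity of the state equals that of the elapsed time. By the first case of Lemma 3, stage 5 has probability at least $c$.

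Rounds $1,\ldots,j$ end during stage 3, outside all cores, so they are not renewals. By (5), with probability at least $1/8$ none of the next three rounds is a renewal. Round $j+4$ is then a 0-renewal at $me$ with probability $\beta$.

The first two steps that are not plain determine $t$, $a$, and $a'$, so the events just described are disjoint. There are at least $\ell/200$ choices of $t$, and each is at most $8M\ell$. Summing (7) over them and using the monotonicity of $F$ proves the lemma. ◇

### 4.7 Proof of Lemma 7

Let $H$ be the sum in the lemma. We first show that
$$H\ge c\langle\kappa,(I-Q)^{-3}\kappa\rangle.\tag{8}$$
Expand $\kappa$ in an orthonormal eigenbasis of $Q$, with coefficients $a_i$ and eigenvalues $\mu_i$. Put $\zeta_i=1-|\mu_i|$. The row sums of $Q$ are at most $1-\theta$, so $\zeta_i\ge1/n$. The inner product in (8) is at most $\sum a_i^2\zeta_i^{-3}$.

If $\zeta_i\le1/\ell$, some power of two $M\in[1,k]$ has $1/2<M\ell\zeta_i\le1$. For this $M$,
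$$(M\ell)^3\mu_i^{8M\ell}\ge c\zeta_i^{-3}.$$
So these indices contribute at most $CH$.

The other indices contribute at most $\ell^3\langle\kappa,\kappa\rangle\le C\ell^2$. A killed walk started in $[0.2\ell,0.4\ell]$ survives $8\ell$ steps and stays within $0.05\ell$ of its start with probability at least $c$, by Kolmogorov's maximal inequality and the bound $\kappa\le C/\ell$. Condition 3 then gives $F(8\ell)\ge c/\ell$. Hence $H\ge c\ell^2$, and (8) follows.

Let $\psi=(I-Q)^{-1}\kappa$. Then $\psi(u)$ is the probability that the walk from $u$ is killed before it leaves $[-\ell/2,\ell/2]$. To leave from $|u|\le\ell/4$, it must pass at least $\ell/5$ sites where $\kappa\ge1/(A\ell)$. So $\psi\ge c$ on $[-\ell/4,\ell/4]$. Let $g(u)$ be the expected number of visits to this interval by the killed walk from $u$, counting time 0. By (8),
$$H\ge c\langle\psi,(I-Q)^{-1}\psi\rangle\ge c\sum_{0\le u\le\ell/8}g(u).$$

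Put $\sigma=\lceil\rho/2\rceil-1$ and $d_r=(\theta+\rho^{-2}+\lambda(r))^{-1}$. By Kolmogorov's inequality, simple random walk stays within $\sigma$ of its start up to time $\rho^2/8$ with probability at least $1/2$. For $0\le u\le\ell/8$ it follows that
$$g(u)\ge\frac12\sum_{0\le t\le\rho^2/8}\big(1-\theta-\lambda(u+\sigma)\big)^t\ge c\,d_{u+\sigma}.$$
Thus $H\ge c\sum_{\sigma\le r\le\ell/8}d_r$.

For $r<\rho$ we have $\lambda(r)<(\rho-1)^{-2}\le4\rho^{-2}$, so these $d_r$ agree to within a factor of 5. At least half of them appear in the last sum. We may therefore restore the terms with $r<\sigma$ at the cost of a constant. Since $d_r$ is nonincreasing,
$$H\ge c\sum_{0\le r\le\ell/8}d_r\ge c\ell D.\qquad◇$$

### 4.8 Proof of Lemma 8

The displacement of a long cycle is nearly determined by its duration and direction. We shall recover randomness by pairing cycles that go in opposite directions and conditioning on their total duration. This adapts the proof of Lemma 3 of [6], where a flip time is made uniform by conditioning on its neighbors.

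By Lemma 6, the law of $(\tau,\xi)$ is a mixture of the following kind. For each $M$ and each unit vector $e$, the cycle has *type* $(M,e)$ with probability $\eta_M=cM\ell F(8M\ell)$. Given this type,
$$(\tau,\xi)=(j+4,\ (j+\iota)e),$$
where $j$ and $\iota$ are independent and uniform on $\{M,\ldots,2M-1\}$ and $\{0,1\}$. The remaining mass forms one more type. Let $N=\lceil C_1k^2\ell/D\rceil$, with $C_1$ to be chosen. Lemma 7 gives
$$V:=N\sum_MM^2\eta_M\ge cC_1k^2.\tag{9}$$

Reveal the types of the $N$ cycles. For $e=(1,0)$ and $e=(0,1)$, pair the $i$th cycle of type $(M,e)$ with the $i$th cycle of type $(M,-e)$ whenever both exist. For a pair with variables $(j,\iota)$ and $(j',\iota')$, reveal $j+j'$ and $\iota'$. Reveal $(\tau,\xi)$ for every unpaired cycle. This information determines $S$.

Given this information, the pairs are independent. The displacement of a pair along its axis is $2j+\iota-(j+j')-\iota'$, which is uniform on an interval of
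$$2\big(M-|j+j'-3M+1|\big)\ge2$$
integers. Call the pair *wide* if this number is at least $M$. Given the types, the pairs are wide independently, each with probability at least $3/4$. A wide pair has conditional variance at least $M^2/16$.

Fix an axis, and let $U_M$ be its number of wide pairs at scale $M$. By Chebyshev's inequality, each of the two types occurs fewer than $N\eta_M/2$ times with probability at most $4/(N\eta_M)$. Given $b$ pairs, fewer than $b/2$ are wide with probability at most $4/b$. Hence
$$\Pr(U_M<N\eta_M/4)\le16/(N\eta_M),$$
and so
$$E\sum_MNM^2\eta_M\,\mathbf 1\{U_M<N\eta_M/4\}\le16\sum_MM^2\le22k^2.$$
By Markov's inequality, $\sum_MM^2U_M\ge V/8$ except with probability at most $44k^2/V$. So, except with probability at most $88k^2/V$, both coordinates of $\Xi$ have conditional variance at least $V/128$.

The two coordinates are conditionally independent. Each has a log-concave law, since that law is a convolution of uniform laws on intervals.

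Suppose a log-concave law $f$ on $\mathbf Z$ has its maximum $f_*$ at 0, and put $L=\lceil2/f_*\rceil$. Unimodality gives $f(\pm L)\le f_*/2$, and log-concavity then gives $f(i)\le f_*2^{-|i|/L}$ for $|i|\ge L$. Its variance is therefore at most $C/f_*^2$. Also, by unimodality, its variation distance from its unit translate is $f_*$.

When both variances are at least $V/128$, a unit shift in either coordinate thus changes the conditional law of $\Xi$ by at most $C/\sqrt V$. The distance in the lemma is at most
$$88k^2/V+2Ck/\sqrt V.$$
By (9), this is at most $1/4$ for a large enough constant $C_1$. This completes the proofs of Lemma 8 and Theorem 2. ◇

## 5 Proof of Theorems 3 and 4

### 5.1 Proof of Theorem 3

Conditions 1 through 3 hold with $A=10^q$. We have $\lambda(r)\asymp r^{q-1}/\ell^q$ for $r\ge1$, so $\rho\asymp\ell^{q/(q+1)}$. Since $1/n=\ell^{-2}\le\rho^{-2}$,
$$D(1/n)\ \asymp\ \frac{\rho^3}\ell+\ell^{q-1}\sum_{r=\rho}^{\ell-1}r^{1-q}\ \asymp\ \begin{cases}\ell&\text{if }1\le q<2,\\ \ell\log\ell&\text{if }q=2,\\ \ell^{2-3/(q+1)}&\text{if }q>2.\end{cases}$$
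Theorem 2 now gives the order of $T(1/n)$. The inequality $1/n\le\rho^{-2}$ also gives $D(\theta)\le D(0)\le2D(1/n)$ for every $\theta$. The lower bound in Theorem 2 therefore gives the same order for the infimum. ◇

### 5.2 Proof of Theorem 4

Here $\lambda(r)=0$ for $r\le w$ and $\lambda(r)=1/\ell$ for $r>w$. Conditions 1 through 3 hold with $A=1$, and $\rho=\max(w+1,\lceil\sqrt\ell\,\rceil)$. Thus
$$D(1/n)\asymp\ell+\frac w\ell\min(w^2,n).$$
The right side has order $\ell$ at $w=1$ and order $\min(\ell^2,n)$ at $w=\lfloor\ell/20\rfloor$. It grows by a factor of at most 8 when $w$ increases by one. So $n^2/D(1/n)$ passes through every order between $nk$ and $n+k^2$, and Theorem 2 completes the proof. ◇

## 6 Questions for Further Study

The term $k^2$ in our lower bound comes from choosing coordinates at random. If the two coordinates are updated alternately, a run along a valley no longer wanders sideways. It seems plausible that Theorem 2 then holds for $1/n\le\theta\le1/\ell$ with $\rho^{-2}$ deleted from $D(\theta)$. That would allow convergence in order $n$ steps with far more than $\sqrt n$ valleys. We have not proved this.

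Our upper bound is limited to two dimensions and to the probabilities (1), whose peaks let us steer the two coordinates separately. One may ask for the corresponding formula for a general periodic probability. One may also ask whether Theorem 1 is sharp in three dimensions when valleys are required along all three axes.
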